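# A One-Lemma Proof of the Speed-up of Multi-resolution Tensor Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatial tensor models are cheaper to train on a sequence of refined grids than on the finest grid alone. Zheng, Yu and Yue quantified the gain for their algorithm MRTL: if gradient descent contracts by a factor $\alpha$, the speed-up at error $\epsilon$ is $\log\frac1{(1-\alpha)\epsilon}$. We give a short, self-contained proof. It follows a single quantity, the norm of the undiscretized gradient, and uses a single lemma about training on one grid. That lemma gives the cost and the accuracy of both algorithms, with constants independent of $\alpha$. We also show that the logarithmic factor is attained by the actual running times.

## 1 Introduction

We consider the cost of fitting a tensor model with a spatial mode. In basketball shot prediction, for instance, one index of the weight tensor runs over the cells of the court. Small cells give an accurate model but make every gradient step expensive. MRTL [1] therefore starts on a coarse grid and halves the cell size whenever the steps become short. Its main guarantee, Theorem 4.1 of [1], is a logarithmic speed-up over training at a fixed resolution.

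The proof in [1] treats the two algorithms separately. For fixed resolution, it introduces the optimum of the discretized problem, splits the error in two, and bounds each part. For MRTL, it compares three update operators at every change of grid. It then divides one upper bound by the other.

**Our Contributions.** We replace both analyses by one. The norm of the exact gradient does not depend on a grid, and it controls both the error and the length of the next step. So it is enough to know what training on one grid does to this number. The two algorithms differ only in how large the number is when they reach the finest grid.

In summary:

- We prove the theorem from one lemma, for the algorithm and fine-graining criterion analyzed in [1], with the full dependence on $\alpha$. The proof uses no discretized optimum, no splitting of the error, and no separate analysis of the baseline.
- We add a matching lower bound for the baseline.
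- We show that the discretization estimate quoted in [1] is a necessary modeling hypothesis, and we prove it for the logistic tensor model with Lipschitz data.

## 2 Related Work

The closest precursor of [1] is the one-way multigrid method of Chow and Tsitsiklis [2] for dynamic programming. It already has the scheme of an adaptive refinement test, a bounded number of steps per grid, and a geometric sum of costs. We keep this scheme and claim only a more economical proof. The quantity we follow occurs as an intermediate term in the proof of Lemma 4.4 of [1], and the way it bounds the error is the standard a posteriori estimate for contractions. Park et al. [3] restate the theorem, again with a separate fixed-resolution lemma.

Other analyses prescribe the schedule in advance. The classical example is nested iteration [4]. Weissmann, Wilson and Zech [5] optimize such a schedule, save a factor $\log(1/\epsilon)$, and give an example showing sharpness. Richardson, Marusenko and Friedlander [6] treat problems with Lipschitz solutions, and Paing and Jacot [7] treat randomized gradient oracles.

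These results do not cover the adaptive test of MRTL, and the usual nested-iteration argument loses a factor when applied to it. That argument bounds the error by $O(d/(1-\alpha)^2)$ at cell size $d$, whereas the test asks for steps of length $O(d/(1-\alpha))$. Closing this gap by contraction multiplies the step count by about $\log\frac1{1-\alpha}$. Following the gradient avoids the loss.

## 3 Tensor Models on Spatial Grids

We regard a weight tensor as a function of position, and hence as an element of a normed space $X$. For a resolution $d\in\{1,\frac12,\frac14,\dots\}$, let $X_d\subseteq X$ be the subspace of tensors represented on the grid with cell size $d$. Fine-graining leaves the function unchanged, so it is the inclusion $X_d\subseteq X_{d/2}$.

**Gradient Descent.** Let $F=I-\lambda\nabla\mathcal L$ be the exact gradient step, and let $W^\star=F(W^\star)$ be the optimum. Let $F_d:X_d\to X_d$ be the step at resolution $d$. As in [1], one step for a tensor of order $p$ and rank $r$ costs $rp/d$ units of work.

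**Hypotheses.** We use the two properties on which the analysis in [1] rests.

- **(H1)** $F$ and all the $F_d$ are Lipschitz with constant $\alpha\in(0,1)$.
- **(H2)** There are $C_1,C_2\ge0$ such that $\|F_d(W)-F(W)\|\le(C_1+\alpha C_2\|W\|)\,d$ for all $d$ and all $W\in X_d$.

Hypothesis (H2) says that $F_d$ is a first-order discretization of $F$. It is the estimate that [1] attributes to Nash [8], written in the form in which [1] applies it. Section 4.2 proves it for the logistic model and shows that it cannot be omitted.

**Constants.** Let $C_0>0$ be the constant in the fine-graining criterion below. Put

$$B=\|F(0)\|+C_1,\qquad K=C_1+C_2B,$$

and fix any $M\ge\max\{1,\,B,\,C_0+K\}$.

## 4 Multi-resolution Learning

Both algorithms are built from the same routine.

**One Stage.** A *stage at resolution $d$* starts from some $W^0\in X_d$ and iterates $W^t=F_d(W^{t-1})$. It returns the first $W^t$ with $t\ge1$ that meets the criterion of [1]:

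$$\|W^t-W^{t-1}\|\le\frac{C_0\,d}{\alpha(1-\alpha)}.\tag{1}$$

**Iterative Fine-graining.** Fix a target error $\epsilon>0$ with $\eta:=(1-\alpha)\epsilon\le\frac12$. Let $d_i=2^{-i}$, and let $n$ be the first index with $Md_n/(1-\alpha)^2\le\epsilon$. Since $M\ge1$, we have $n\ge1$, and so

$$\frac{\eta}{2M}<\frac{d_n}{1-\alpha}\le\frac{\eta}{M}.\tag{2}$$

When $C_0\ge\max\{1,B,K\}$, we may take $M=2C_0$. This gives the termination rule $C_0d_n/(1-\alpha)^2\le\epsilon/2$ of [1].

*MRTL* starts from $0$ and runs stages at $d_0,d_1,\dots,d_n$, each from the output of the one before. *Fixed-resolution training* starts from $0$ and runs a single stage at $d_n$. We denote their costs by $T_{\rm MRTL}$ and $T_{\rm fixed}$.

### 4.1 Computational Complexity Analysis

The following theorem makes the speed-up precise.

**Theorem 4.1.** *Assume (H1) and (H2), and let*

$$Q=\Big(1+\frac1{|\log\alpha|}\Big)\frac{rp}{(1-\alpha)^2\epsilon}.$$

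*(a) Both algorithms return a tensor within distance $\epsilon$ of $W^\star$, and*

$$T_{\rm MRTL}=O(Q),\qquad T_{\rm fixed}=O\Big(Q\,\log\frac1{(1-\alpha)\epsilon}\Big).$$

*The implied constants depend only on $C_0$ and $M$.*

*(b) For every $\alpha$ there is a problem with $B=K=1$ on which, for every $\epsilon$ as above,*

$$\frac{T_{\rm fixed}}{T_{\rm MRTL}}\ \ge\ \frac{1}{2\big(\log(3M/C_0)+|\log\alpha|\big)}\,\log\frac1{(1-\alpha)\epsilon}.$$

Part (a) is the theorem of [1], stated as the two bounds compared there. The term $1$ in $Q$, which [1] omits, comes from rounding step counts up. It matters only as $\alpha\to0$, where it is needed because every stage takes at least one step. Part (b) is additional.

The proof uses one lemma, about the scaled gradient norm

$$\rho(W)=\|F(W)-W\|=\lambda\|\nabla\mathcal L(W)\|.$$

Let $\mathcal B$ denote the ball $\|W\|\le B/(1-\alpha)$.

**Lemma 4.2.** *Let $h=d/(1-\alpha)$ and $A>0$. A stage at resolution $d$ that starts in $\mathcal B$ with $\rho\le Ah$ ends in $\mathcal B$ with $\rho\le Mh$, after at most*

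$$N(A)=\left\lceil\frac{\log((A+M)/C_0)}{|\log\alpha|}\right\rceil$$

*steps.*

*Proof.* By (H2), $\|F_d(0)\|\le B$. Hence $\|F_d(W)\|\le B+\alpha\|W\|$, and the iterates stay in $\mathcal B$. There (H2) gives $\|F_d(W)-F(W)\|\le Kh$.

The first step therefore has length at most $\rho(W^0)+Kh\le(A+M)h$. By (H1),

$$\alpha\|W^t-W^{t-1}\|\le\alpha^t(A+M)h.$$

Criterion (1) says that the left side is at most $C_0h$, so it is met by step $N(A)$. At the step $t$ where the stage ends,

$$\rho(W^t)\le\|F(W^t)-F(W^{t-1})\|+\|F(W^{t-1})-F_d(W^{t-1})\|\le C_0h+Kh\le Mh.\qquad\square$$

**Proof of Theorem 4.1.** (a) Both algorithms start at $0\in\mathcal B$, and $\rho(0)\le B\le M$.

For MRTL, the lemma applies to every stage with $A=2M$. It applies to the first because $h\ge1$ there. It applies to each later stage by induction, because fine-graining halves $h$ and does not change $\rho$. For fixed-resolution training, (2) shows that it applies with $A=2M^2/\eta$. Since $\sum_{i\le n}1/d_i\le2/d_n$, we obtain

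$$T_{\rm MRTL}\le\frac{2rp}{d_n}\,N(2M),\qquad T_{\rm fixed}\le\frac{rp}{d_n}\,N\Big(\frac{2M^2}{\eta}\Big).\tag{3}$$

By (2), $1/d_n<2M/((1-\alpha)^2\epsilon)$, so these are the stated bounds.

The lemma and (2) also give $\rho(W)\le\eta$ for the output $W$ of either algorithm. Hence

$$\|W-W^\star\|\le\rho(W)+\|F(W)-F(W^\star)\|\le(1-\alpha)\epsilon+\alpha\|W-W^\star\|,$$

that is, $\|W-W^\star\|\le\epsilon$.

(b) Choose $E\in X_1$ of norm one, and set

$$F(W)=\alpha W+E,\qquad F_d(W)=\alpha(1-d)W+E.\tag{4}$$

In a Hilbert norm these are gradient steps for quadratic losses. They satisfy (H1) and (H2) with $C_1=0$ and $C_2=1$, and $W^\star=E/(1-\alpha)$.

After $t$ steps at a fixed resolution $d$, the iterate is $\sum_{j<t}\alpha^j(1-d)^jE$, whose error is at least $\alpha^t/(1-\alpha)$. Reaching error $\epsilon$ thus takes $t\ge\log(1/\eta)/|\log\alpha|$ steps, whatever the stopping rule. Multiply by $rp/d_n$ and divide by the first bound in (3). $\square$

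### 4.2 The Discretization Hypothesis

The proof of the theorem is complete. We now check (H2) on the model that motivates it.

**The Logistic Tensor Model.** A data point consists of a position $s\in[0,1)$, a label $y=\pm1$, and a vector $z\in\mathbb R^k$ that encodes the task and the remaining features. We take $z$ from a finite set, scaled so that $|z|\le1$, and we suppress the bias. Let $\pi(s,z,y)$ be the joint density, and suppose that it is Lipschitz in position:

$$\sum_{z,y}|\pi(s,z,y)-\pi(s',z,y)|\le\Lambda|s-s'|.$$

Let $X=L^2([0,1);\mathbb R^k)$, and let $X_d$ consist of the functions that are constant on each cell. For $\gamma\ge0$, the regularized loss is

$$\mathcal L(W)=\mathbb E\,\log\big(1+e^{-y\langle W(s),z\rangle}\big)+\tfrac\gamma2\|W\|^2.$$

Gradient descent within $X_d$ is $F_d=P_dF$, where the orthogonal projection $P_d$ averages over each cell.

**Proposition 4.3.** *In this model (H2) holds with $C_1=\lambda\Lambda$ and $C_2=0$. Moreover, (H1) holds whenever $F$ is an $\alpha$-contraction.*

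*Proof.* Differentiating the loss gives

$$F(W)(s)=(1-\lambda\gamma)W(s)+\lambda\sum_{z,y}\pi(s,z,y)\,\frac{yz}{1+e^{y\langle W(s),z\rangle}}.$$

If $W\in X_d$, only $\pi$ varies within a cell, and each fraction has norm at most $1$. So $F(W)$ is everywhere within $\lambda\Lambda d$ of its cell average, which gives (H2). The second claim holds because $P_d$ has norm one. $\square$

**Contraction Alone Is Not Enough.** In the same spaces, fix a final resolution $d_n<1$. Choose a unit vector $E\in X_{d_n}$ with mean zero on every cell of size $2d_n$. Let $F(W)=\alpha W+E$ and $F_d=P_dF$. Then (H1) holds, but every coarser stage returns $0$. The last stage of MRTL repeats the whole fixed-resolution run, and nothing is saved. Any version of the theorem therefore needs a regularity hypothesis such as (H2).

### 4.3 Sharpness of the Speed-up

**A Coarser Baseline.** In example (4), a baseline at any resolution $d$ has error at least

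$$\frac1{1-\alpha}-\frac1{1-\alpha+\alpha d}.$$

For this to be at most $\epsilon$, we need $\alpha d\le\eta(1-\alpha+\alpha d)$. As $\eta\le\frac12$, this forces $d\le2(1-\alpha)^2\epsilon/\alpha<4Md_n/\alpha$. So even if the baseline chooses its own grid, the bound in (b) loses at most a factor $4M/\alpha$.

**Individual Problems.** Suppose that $F(0)\ne0$, and that the gradient on every grid is $L$-Lipschitz with $0<\lambda L<1$. Then $\|F_d(W)-F_d(V)\|\ge(1-\lambda L)\|W-V\|$. By (1) and (2), the baseline can stop at step $t$ only if

$$\alpha(1-\lambda L)^{t-1}\|F_{d_n}(0)\|\le\eta.$$

By (H2), $F_{d_n}(0)\to F(0)$ as $\epsilon\to0$, so $t=\Omega(\log(1/\eta))$. Together with (3) and $T_{\rm MRTL}\ge rp/d_n$, this shows that on every such problem

$$\frac{T_{\rm fixed}}{T_{\rm MRTL}}=\Theta\Big(\log\frac1{(1-\alpha)\epsilon}\Big)\qquad(\epsilon\to0),$$

with constants that depend on the problem.

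## 5 Discussion

The two bounds in (3) show where the speed-up comes from. The length of a stage is logarithmic in the ratio of its initial gradient norm to its tolerance. MRTL keeps this ratio bounded, while a start from zero on the finest grid makes it of order $1/((1-\alpha)\epsilon)$. If several spatial dimensions are refined and a step costs $rp/d^q$ with $q\ge1$, the sum of the step costs over all grids is still at most twice its last term, and the speed-up is unchanged.

Like the analysis in [1], ours concerns deterministic gradient descent, assumes contraction, and does not model the one-time factorization of the full-rank tensor. It makes no claim about stochastic gradients or about the entropy-based fine-graining criteria.
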